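\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\opt}{\textsf{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Well-behaved Online Load Balancing with Migration:\\
A Super-polylogarithmic Lower Bound and a\\ Randomized Subpolynomial Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A schedule on $m$ related machines is well-behaved if no machine has a smaller workload than a slower one. Li, Li and Wu [AAMAS 2019] showed that keeping the schedule well-behaved while jobs arrive online forces a competitive ratio of $\Omega(\sqrt m)$ for the makespan. They obtained $O(\log m)$ by relaxing the requirement. We ask how much can be gained by keeping the requirement exact and allowing jobs to migrate.

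Our main result is a lower bound. For every constant $\beta$, a well-behaved algorithm with amortized migration factor $\beta$ has competitive ratio $2^{(\log m)^{\Omega(1/(1+\beta))}}$, even if it is randomized. A polylogarithmic ratio requires migration factor $\Omega(\log\log m/\log\log\log m)$. We then show that the lower bound cannot be made polynomial. Against an oblivious adversary, and with no limit on running time, a randomized well-behaved algorithm achieves ratio $2^{O(\sqrt{\log m\log\log m})}$ with expected amortized migration factor $1/\log^2 m$. Thus for every constant $\beta>0$ the best randomized ratio is $2^{(\log m)^{\Theta(1)}}$. Finally, our lower bound and the $\Omega(\sqrt m)$ bound without migration both extend to all deterministic anonymous mechanisms that are truthful for the machines.
\end{abstract}

\section{Introduction}

An instance of online load balancing on related machines consists of $m$ machines with speeds $s_1\ge\dots\ge s_m$ and a list of jobs whose sizes $p_1,p_2,\dots$ are revealed one at a time. The \emph{workload} of a machine is the total size of its jobs, and its completion time is its workload divided by its speed. The goal is to keep the makespan, the largest completion time, close to the offline optimum. Constant competitive ratios have long been known~\cite{AAFPW,BCK}. A constant is also achievable when the jobs are strategic~\cite{FFR}.

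When the machines belong to different owners, it also matters how the work is divided among them. Following Epstein, Levin and van Stee~\cite{ELS}, a schedule is \emph{well-behaved} if the workload of each machine is at least that of every slower machine. These are exactly the schedules that payments can make envy-free for the machines (see~\cite{FW}). Offline the condition costs nothing, since the bundles of an optimal schedule can be sorted without increasing the makespan.

\subsection{Well-behaved Schedules and Migration}

Li, Li and Wu~\cite{LLW} found that the condition is expensive online: every well-behaved algorithm has competitive ratio $\Omega(\sqrt m)$. They therefore imposed well-behavior only between machines whose speeds differ by a factor of at least two, and gave an $O(\log m)$-competitive mechanism for this relaxation.

Their hard instance consists of almost equal jobs on almost equal machines, and the proof relies on assignments being final. It is natural to hope that a little rearrangement removes such an obstacle. The usual measure of rearrangement is the \emph{migration factor} of Sanders, Sivadasan and Skutella~\cite{SSS}. In its amortized form, the total size of all job moves may be at most $\beta$ times the total size of the jobs that have arrived. On identical machines with no fairness condition, a constant migration factor gives ratio $1+\epsilon$~\cite{SSS}. Does it allow exact well-behavior at a constant ratio, or at least at the ratio $O(\log m)$ of the relaxed problem?

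\subsection{Our Results}

The answer is no. All logarithms below are to base $2$.

\begin{theorem}[Hardness with Migration]\label{th:hard}
Let $R\ge1$ be an integer. If a well-behaved algorithm, deterministic or randomized, has amortized migration factor at most $R-\frac12$ and is $\alpha$-competitive on $m$ machines, then
\[
\log\big(2^{14}R^2\alpha\big)\ \ge\ \frac{(\log m)^{1/(2R+2)}}{(16R)^9}.
\]
In particular, $\alpha=(\log m)^{O(1)}$ requires migration factor $\Omega(\log\log m/\log\log\log m)$.
\end{theorem}

For example, migration factor $\frac12$ forces ratio $2^{\Omega((\log m)^{1/4})}$. The proof uses one fixed sequence of at most $m$ almost equal jobs, on machines with arbitrary distinct speeds in $[1,2]$. The sequence stays hard when it is known in advance, as long as the guarantees are required after every arrival.

One may now suspect that the true ratio remains polynomial in $m$. For randomized algorithms it does not, even when only a vanishing fraction of the work is moved.

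\begin{theorem}\label{th:alg}
For $m\ge4$ there is a randomized online algorithm whose schedules are always well-behaved and always have makespan at most $2^{O(\sqrt{\log m\log\log m})}\cdot\opt$. Its expected amortized migration factor against an oblivious adversary is at most $1/\log^2m$.
\end{theorem}

This algorithm handles arbitrary speeds and sizes. We make no claim about its running time or truthfulness. Together, the theorems show that for every constant $\beta>0$ the best randomized ratio is $2^{(\log m)^{\Theta(1)}}$. It exceeds every power of $\log m$ and is below every power of $m$. The exponents of $\log m$ in the two bounds do not match.

Li et al.\ proposed well-behavior as a step towards truthfulness for selfish machines, and motivated the link by an example with two machines. For anonymous mechanisms we make the link precise enough to transfer lower bounds.

\begin{theorem}\label{th:anon}
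Consider a deterministic online mechanism that is truthful for the machines and anonymous on profiles of distinct speeds. Without migration its competitive ratio is $\Omega(\sqrt m)$. With amortized migration factor at most $R-\frac12$, its competitive ratio obeys the bound of Theorem~\ref{th:hard}.
\end{theorem}

\paragraph{Our Technique.}
For the lower bound we encode a vector in the digits of each job size, so that sorted workloads are lexicographically sorted vectors. The digits are grouped into tiers of rapidly growing dimension. The tiers before tier $h$ take few values across the machines, so they can change only near a few positions. We fill tier $h$ with nearly orthogonal codewords, and far more of them than there are such positions. The changes near those positions then cannot account for the tier-$h$ digits of the new jobs. Hence each tier needs its own set of job moves. This reasoning requires a time scale at which each machine changes essentially once, and a concave potential shows that most scales have this property.

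For the algorithm we spread the jobs by random cyclic shifts, so that the machines of a group receive statistically the same jobs. A small reserve of jobs then turns this approximate balance into exact order. One part of the reserve has well-separated subset sums and creates gaps between consecutive machines. Another part, found with the sunflower lemma, equalizes the remaining workloads to within these gaps.

\subsection{Other Related Work}

\paragraph{Truthful Mechanisms for Selfish Machines.}
Archer and Tardos~\cite{AT} characterized truthfulness on related machines by monotonicity. Wang, Xu and Zhang~\cite{WXZ} gave an $O(\log m)$-competitive online mechanism that is truthful in expectation for both jobs and machines. It is well-behaved in expectation, whereas we require this of every realized schedule. For offline scheduling on unrelated machines, Ashlagi, Dobzinski and Lavi~\cite{ADL} proved an optimal lower bound for anonymous mechanisms.

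\paragraph{Scheduling with Migration.}
On related machines, Maack~\cite{Maack} achieves ratio $8/3+\epsilon$ with amortized migration factor $O(1/\epsilon)$, without any fairness condition. We know of no earlier bounds for well-behaved schedules with migration.

\paragraph{Sources of the Methods.}
Encoding a lexicographic order in almost equal sizes extends the instance of~\cite{LLW}. Accounting over a tree of time intervals is familiar from data structure lower bounds~\cite{PD}, and our choice of scale is an energy increment argument of the kind used in regularity lemmas. Erd\H{o}s and S\'ark\"ozy~\cite{ES} introduced the use of sunflowers to find disjoint sets of equal sum. Jin~\cite{Jin} applied it to memory reallocation, and that paper is the closest to ours in technique. One of its lower bounds also chooses sizes that confine real changes to the vicinity of one position. Representing numbers over a maximal dissociated set is standard in additive combinatorics~\cite{TV}. Using Ramsey's theorem to make an algorithm depend only on ranks goes back at least to Yao~\cite{Yao}.

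\section{Preliminaries}

Job sizes are positive reals, and $m\ge2$. For a set $X$ of jobs we write $p(X)=\sum_{j\in X}p_j$, and likewise for vectors attached to jobs. The optimal offline makespan of the jobs seen so far is $\opt$.

\paragraph{Sorted Schedules.}
A schedule is \emph{sorted} if its workloads are non-increasing in the machine index. A sorted schedule is well-behaved, and the converse holds when the speeds are distinct. The machine-by-machine union of sorted schedules of disjoint job sets is sorted. A \emph{row} is a set of $k$ jobs placed on $k$ consecutive machines, one on each, in non-increasing order of size.

Li et al.\ prove their lower bound for the workload definition used here. They also study a stronger condition, which compares completion times. Migration cannot help with that condition. For $m$ unit jobs and distinct speeds in $[1,2]$, it forces the nonzero job counts to be strictly decreasing, so the ratio is $\Omega(\sqrt m)$ even offline.

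\paragraph{Migration.}
After job $t$ arrives, that is, at \emph{time} $t$, an algorithm outputs a schedule $\sigma_t$ of jobs $1,\dots,t$. The schedule $\sigma_0$ is empty. A job $j<t$ \emph{migrates} at time $t$, at cost $p_j$, if its machines in $\sigma_{t-1}$ and $\sigma_t$ differ. The input is fixed before any random choice is made. The algorithm has \emph{amortized migration factor} $\beta$ if, for every input and $t$, the expected cost up to time $t$ is at most $\beta\sum_{j\le t}p_j$. It is \emph{$\alpha$-competitive} if the expected makespan of every $\sigma_t$ is at most $\alpha\cdot\opt$. It is \emph{well-behaved} if every $\sigma_t$ is well-behaved for all random choices.

\paragraph{Tools.}
Hoeffding's inequality~\cite{Hoe} says that a sum $S$ of $k$ independent variables with values in $[-a,a]$ satisfies $\Pr[|S-\E S|>x]\le2e^{-x^2/(2ka^2)}$. The sunflower lemma~\cite{ER} says that among more than $k!(P-1)^k$ distinct sets of size $k$, there are $P$ whose pairwise intersections all equal one set, the \emph{core}.

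\section{A Na\"{i}ve Algorithm}\label{sec:naive}

We first reduce the design of algorithms to a problem without speeds. A \emph{batch algorithm} with parameters $(H,C,\rho)$, where $H\ge1$, receives online at most $m$ jobs with sizes in $[1,1+1/H]$. It maintains a sorted schedule on an unbounded line of machines $1,2,\dots$, with at most $C$ jobs on each. For every $t$, its expected number of migrations up to time $t$ is at most $\rho t$. Since the schedule is sorted, $k$ jobs never occupy a machine beyond the $k$-th.

\begin{lemma}\label{lem:batch}
A batch algorithm with parameters $(H,C,\rho)$ yields a well-behaved algorithm with amortized migration factor $2\rho$ whose makespan is always $O(CH\log^3m)\cdot\opt$.
\end{lemma}
\begin{proof}
The \emph{class} $p$ of a job is its size rounded down to an integer power of $1+1/H$. \emph{Phase} $a\ge0$ of a class consists of its jobs with arrival ranks $2^a,\dots,2^{a+1}-1$. Let $k_a$ maximize $ks_k$ over the powers of two $k\le\min\{2^a,m\}$. Cut phase $a$ into batches of $k_a$ consecutive jobs, run a separate copy of the batch algorithm on each (dividing sizes by $p$), and output the union. The union is sorted. Sizes within a batch differ by a factor of at most $2$, which gives the migration factor.

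Let $S_a$ be the total speed of the $\min\{2^a,m\}$ fastest machines. Grouping their indices between consecutive powers of two gives $S_a\le(1+\log m)k_as_{k_a}$. A batch adds at most $2Cp/s_{k_a}$ to the makespan. Hence phase $a$ of class $p$ adds at most $2C(1+\log m)\,\mu_{p,a}$, where $\mu_{p,a}=p2^a/S_a$. It remains to sum $\mu_{p,a}$ over the phases that have begun.

For such a phase, at least $2^a$ jobs of class $p$ have arrived. Any $2^a$ jobs occupy machines of total speed at most $S_a$, so $\mu_{p,a}\le\opt$. The phases with $2^a\ge m$ contribute at most $2\sum_jp_j/\sum_zs_z\le2\,\opt$ in total. Now consider the phases with $2^a<m$, and let $p_{\max}$ be the largest size so far. There are $O(H\log^2m)$ of them with $p\ge p_{\max}/m$, each contributing at most $\opt$. The others contribute at most $\sum_{p<p_{\max}/m}2mp/s_1=O(H)\,p_{\max}/s_1=O(H)\cdot\opt$.
\end{proof}

\paragraph{The Binary Counter.}
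The logarithmic method of Bentley and Saxe~\cite{BS} gives a simple batch algorithm. Keep the jobs in rows that start at machine $1$. Each new job forms a row of its own, and two rows of equal length are merged. The parameters are $(1,\,1+\log m,\,\log m)$. Thus amortized migration factor $2\log m$ suffices for a deterministic well-behaved algorithm with ratio $O(\log^4m)$. The next section shows that no constant factor suffices for such a ratio.

\section{Hardness of Well-behaved Schedules with Migration}\label{sec:hard}

Fix $R$ and $\alpha\ge1$. Let $\lambda\in[128R^2,256R^2)$ and $c\in[8\lambda\alpha,16\lambda\alpha)$ be powers of two. Set
\[
\ell=\log(4c),\qquad L=4\lambda^3\ell,\qquad K_1=4c.
\]
For $h=1,\dots,R$ set
\[
E_h=4\lambda^3K_h,\qquad d_h=16\lambda^4\log E_h,\qquad K_{h+1}=K_h\,(4c)^{Ld_h}.
\]
Finally let $B=8c\lambda^4E_RK_{R+1}$ and $n=B^L$. The numbers $E_1\le\dots\le E_R\le B$ are powers of two, so each divides the next.

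Since $\log E_h\le4\log K_h$, we have $\log K_{h+1}\le(1+256\lambda^7\ell^2)\log K_h\le\lambda^9\ell^2\log K_h$. Also $\log B\le10\log K_{R+1}$. Therefore
\begin{equation}\label{eq:n}
\log n\le 40\lambda^3\ell^2\,(\lambda^9\ell^2)^R\le(\lambda^9\ell^2)^{R+1}.
\end{equation}
We suppose that $n\le m$ and that an algorithm as in Theorem~\ref{th:hard} exists, and derive a contradiction.

\subsection{The Instance}

\begin{lemma}\label{lem:code}
For each $h$ there are codewords $u_{h,0},\dots,u_{h,E_h-1}\in\{-1,1\}^{d_h}$ whose pairwise inner products have absolute value at most $d_h/(2\lambda^2)$. For every $w\in\mathbb R^{d_h}$, fewer than $2\lambda^2$ of these codewords $u$ satisfy $\langle u,w\rangle>d_h\|w\|_\infty/\lambda$.
\end{lemma}
\begin{proof}
Choose the codewords uniformly and independently. A given pair violates the first claim with probability at most $2e^{-d_h/(8\lambda^4)}\le2/E_h^2$, and there are fewer than $E_h^2/2$ pairs.

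The second claim is the usual proof of the Johnson bound. If $k\ge1$ codewords satisfy the inequality, then their sum $v$ satisfies
\[
kd_h/\lambda<\|v\|_1\le\sqrt{d_h}\,\|v\|_2\le d_h\sqrt{k+k^2/(2\lambda^2)}.
\]
Squaring gives $k<2\lambda^2$.
\end{proof}

For $0\le\tau\le L$, the \emph{$\tau$-window} with index $i\ge0$ is the interval $(iB^\tau,(i+1)B^\tau]\subseteq(0,n]$. Each $(\tau+1)$-window is the \emph{parent} of the $B$ $\tau$-windows that it contains.

Job $j\le n$ gets a vector $x_j$ made of \emph{tiers} $0,1,\dots,R$, in this order. Tier $0$ is a single coordinate equal to $1$. Tier $h\ge1$ is the concatenation of $L$ parts $x_j^{h,0},\dots,x_j^{h,L-1}$, where
\[
x_j^{h,\tau}=u_{h,\,i\bmod E_h}\quad\text{if $j$ lies in the $\tau$-window with index $i$.}
\]
Number all coordinates from $0$ and let $p_j=\sum_k x_{j,k}(4n)^{-k}$. Then $|p_j-1|\le1/n$. The machines have arbitrary distinct speeds in $[1,2]$.

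Let $W_z(t)$ be the sum of the vectors of the jobs on machine $z$ at time $t$. Suppose the vectors of two machines first differ in coordinate $k$. That coordinate contributes at least $(4n)^{-k}$ to the difference of their workloads. All later coordinates together contribute at most $n(4n)^{-k}/(4n-1)$, which is less. Hence well-behavior gives, at every time $t$,
\begin{equation}\label{eq:lex}
W_1(t)\ge W_2(t)\ge\dots\ge W_m(t)\quad\text{in lexicographic order.}
\end{equation}

Call a time \emph{light} if no machine holds more than $c$ jobs. Since $n\le m$, we always have $\opt\le2$. A machine with $k$ jobs has completion time at least $k/4$. So the expected largest job count is at most $8\alpha$, and each fixed time is light with probability at least $1-1/\lambda$. At a light time all coordinates of $W_z$ are integers in $[-c,c]$. Consequently, for $1\le h\le R+1$, the restriction of $W_z$ to tiers $0,\dots,h-1$ takes at most $K_h$ values as $z$ varies.

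\paragraph{Measuring Change.}
For an interval $I=(t,t']$, whose \emph{endpoints} are the times $t$ and $t'$, let $X$ and $X'$ be the job sets of machine $z$ at these times. Define
\[
\Delta_z(I)=W_z(t')-W_z(t),\qquad b_z(I)=|X'\setminus X|,\qquad a_z(I)=\min\{2c,\,|X\triangle X'|\}.
\]
Let $a(I)$ and $b(I)$ be the sums of $a_z(I)$ and $b_z(I)$ over all machines. Both $a_z$ and $b_z$ are subadditive when adjacent intervals are joined. A job that has left one machine is on another, so $a(I)\le2b(I)$. If both endpoints are light, then $a_z(I)=|X\triangle X'|\ge\|\Delta_z(I)\|_\infty$.

The expected number of migrations is at most $(R-\frac12)\frac{n+1}{1-1/n}\le(R-\frac14)n$. Adding the $n$ arrivals, every fixed partition of $(0,n]$ into intervals $I$ satisfies
\begin{equation}\label{eq:budget}
\E\sum_Ib(I)\le(R+\tfrac34)\,n,\qquad \E\sum_Ia(I)\le\lambda n.
\end{equation}

\paragraph{Proof Outline.}
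Independently of the algorithm, choose $\tau\in\{0,\dots,L-1\}$ uniformly, and then a uniformly random $\tau$-window $I$. Let $T=B^\tau$ be its length and $J$ its parent. We show that with probability close to $1$, each of the $R+1$ tiers makes a separate contribution of almost $T$ to $b(I)$. This contradicts~\eqref{eq:budget}.

\subsection{Typical Windows}

For a machine $z$ and each parent window, designate a child that maximizes $a_z$ as \emph{main} for $z$, breaking ties by index. For a child $I'$ that is not main, let $e_z(I')=a_z(I')$. For the main child $I'$, let $e_z(I')$ be the sum of $a_z$ over all the other children. Write $e(I')=\sum_ze_z(I')$. The next lemma says that, on average, almost all change happens in main windows.

\begin{lemma}\label{lem:scale}
$\E[e(I)/T]\le1/\lambda^2$.
\end{lemma}
\begin{proof}
Let $\phi(y)=\sum_{k=0}^{\ell-1}\min\{y,2^k\}$. Let $\Phi_\tau$ be the sum of $\phi(a_z(I'))$ over all machines $z$ and all $\tau$-windows $I'$. By~\eqref{eq:budget}, $\E\,\Phi_0\le\ell\lambda n$.

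Fix a machine $z$ and a parent window. Let $y$ be the value of $a_z$ on the parent, and $y_1\ge\dots\ge y_B$ its values on the children. Since $y\le\sum_iy_i$, every $k$ satisfies
\[
\textstyle\sum_i\min\{y_i,2^k\}-\min\{y,2^k\}\ \ge\ 0.
\]
If $y_1\ge1$, take the $k$ with $2^k\le y_1<2^{k+1}$. It is at most $\ell-1$ because $y_1\le2c$. For this $k$ the left side is at least $\frac12\sum_{i\ge2}y_i$. The values of $e_z$ on the children sum to $2\sum_{i\ge2}y_i$, and hence to at most $4(\sum_i\phi(y_i)-\phi(y))$.

Thus the values of $e$ on all $\tau$-windows sum to at most $4(\Phi_\tau-\Phi_{\tau+1})$. Summing over $\tau$ gives $\E[e(I)/T]\le4\,\E\,\Phi_0/(Ln)\le1/\lambda^2$.
\end{proof}

We need a few definitions relative to $I$. Let $\Lambda=\lambda^2E_RT$, and let $h$ range over $1,\dots,R$.
\begin{itemize}
\item The \emph{$h$-epoch} is the interval of the form $(iE_hT,(i+1)E_hT]$ that contains $I$. Its left endpoint is $t_h$. It lies inside the $R$-epoch, which lies inside $J$.
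\item By~\eqref{eq:lex}, machines whose vectors $W_z(t_h)$ agree on tiers $0,\dots,h-1$ are consecutive. Call each maximal such set an \emph{$h$-segment}, and its first and last machines \emph{$h$-borders}.
\item Machine $z$ is \emph{interior} if, at both endpoints $t$ of $J$, we have $W_y(t)=W_z(t)$ for all machines $y$ with $|y-z|\le\Lambda$.
\item All jobs $j\in I$ have the same codeword $u=x_j^{h,\tau}$. Define the linear function $f_h(x)=\langle u,x^{h,\tau}\rangle/d_h$.
\end{itemize}
Note that $|f_h(x)|\le\|x\|_\infty$. Moreover $f_h(x_j)=1$ for $j\in I$, and $f_h(x_j)\in[-1/\lambda,1]$ for every job $j$.

\begin{definition}
The window $I$ is \emph{typical} if the following hold.
\begin{enumerate}
\item The endpoints of $I$ and $J$ and the times $t_1,\dots,t_R$ are light.
\item At most $\Lambda$ machines ever change their job set during the $R$-epoch.
\item $e(I)\le T/\lambda$.
\item The window $I$ is main for at most $T/(2c\lambda)$ non-interior machines.
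\item For every $h$ and every $h$-border $y$, we have $f_h(\Delta_y(J))\le\|\Delta_y(J)\|_\infty/\lambda$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:typical}
The window $I$ is typical with probability at least $1-9R/\lambda$.
\end{lemma}
\begin{proof}
Condition 1 fails with probability at most $(R+4)/\lambda$. Given $\tau$, applying~\eqref{eq:budget} to intervals of length one shows that the expected number of machines that change during the $R$-epoch is at most $\lambda E_RT=\Lambda/\lambda$. By Markov's inequality and Lemma~\ref{lem:scale}, conditions 2 and 3 each fail with probability at most $1/\lambda$.

For condition 4, fix the random choices of the algorithm and the window $J$, and suppose the endpoints of $J$ are light. At either endpoint, $W_y\ne W_{y+1}$ holds for fewer than $K_{R+1}$ indices $y$. Each such index makes at most $2\Lambda$ machines non-interior. So there are at most $4K_{R+1}\Lambda$ non-interior machines, and $I$ is main for each of them with probability $1/B$. The expected count is at most $4K_{R+1}\Lambda/B=T/(2c\lambda^2)$. Thus the condition fails with probability at most $1/\lambda$.

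For condition 5, fix $h$, $\tau$, the random choices of the algorithm and the $h$-epoch, and suppose $t_h$ is light. This determines $J$ and the at most $2K_h$ $h$-borders. The epoch uses each of the $E_h$ codewords in exactly one $\tau$-window, so the codeword of $I$ is still uniform. By Lemma~\ref{lem:code}, the condition fails for this $h$ with probability at most $2K_h\cdot2\lambda^2/E_h=1/\lambda$.

The total failure probability is at most $(2R+7)/\lambda\le9R/\lambda$.
\end{proof}

\subsection{The Cost of a Typical Window}

\begin{lemma}\label{lem:cost}
If $I$ is typical, then $b(I)\ge(R+1)(1-5R/\lambda)\,T$.
\end{lemma}
\begin{proof}
The \emph{type} of machine $z$ is the first tier in which $\Delta_z(I)$ is nonzero, or $\infty$ if there is none. Let $b^{(h)}$ be the sum of $b_z(I)$ over the machines of type $h$. Migration does not change the sum of all vectors, so
\begin{equation}\label{eq:sum}
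\textstyle\sum_z\Delta_z(I)=\sum_{j\in I}x_j.
\end{equation}
Tier $0$ of this identity gives $T\le b^{(0)}$.

Now fix $h\ge1$. Applying $f_h$ to~\eqref{eq:sum} gives $T=\sum_zf_h(\Delta_z(I))$. A machine of type greater than $h$ contributes $0$. A machine of type $h$ contributes at most $b_z(I)+a_z(I)/\lambda$, because a job that it gained contributes at most $1$ and a job that it lost at most $1/\lambda$.

Let $z$ have type less than $h$. If $I$ is not main for $z$, then $z$ contributes at most $a_z(I)=e_z(I)$. The non-interior machines for which $I$ is main contribute at most $2c$ each, and at most $T/\lambda$ together by condition 4. It remains to treat an interior $z$ for which $I$ is main.

We claim that $z$ is within distance $\Lambda$ of an $h$-border. In this paragraph, restrict all vectors to tiers $0,\dots,h-1$. The vector of $z$ differs between the two endpoints of $I$. So at one of them, say $t$, it differs from $W_z(t_h)$. Suppose $W_z(t)>W_z(t_h)$. By~\eqref{eq:lex}, every $y\le z$ in the $h$-segment of $z$ satisfies
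\[
W_y(t)\ge W_z(t)>W_z(t_h)=W_y(t_h).
\]
All these machines have changed during the $R$-epoch, so there are at most $\Lambda$ of them by condition 2. The first of them is an $h$-border. If $W_z(t)<W_z(t_h)$, argue in the same way with the machines $y\ge z$. This proves the claim.

As $z$ is interior, $\Delta_z(J)=\Delta_y(J)$ for that border $y$. Condition 5 then gives $f_h(\Delta_z(J))\le\|\Delta_z(J)\|_\infty/\lambda$. The parts $J^-$ and $J^+$ of $J$ before and after $I$ have light endpoints. Since $I$ is main and $a_z$ is subadditive,
\[
\|\Delta_z(J)-\Delta_z(I)\|_\infty\le a_z(J^-)+a_z(J^+)\le e_z(I).
\]
Hence $f_h(\Delta_z(I))\le e_z(I)+(a_z(I)+e_z(I))/\lambda\le2e_z(I)+a_z(I)/\lambda$.

Adding all contributions and using condition 3,
\[
T\le b^{(h)}+\frac{a(I)}\lambda+2e(I)+\frac T\lambda\le b^{(h)}+\frac{2b(I)+3T}{\lambda}.
\]
Each machine has only one type, so $\sum_{h=0}^Rb^{(h)}\le b(I)$. Summing over $h=0,\dots,R$ gives $(R+1)T\le(1+2R/\lambda)\,b(I)+3RT/\lambda$. Therefore $b(I)\ge(R+1)(1-3/\lambda)(1-2R/\lambda)T$, which implies the lemma.
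\end{proof}

\begin{proofof}{Theorem~\ref{th:hard}}
If $n\le m$, then~\eqref{eq:budget} and Lemmas~\ref{lem:typical} and~\ref{lem:cost} give
\[
R+\tfrac34\ \ge\ \E[b(I)/T]\ \ge\ (R+1)(1-14R/\lambda)\ \ge\ R+1-\tfrac{28}{128},
\]
which is false. So $m<n$, and~\eqref{eq:n} yields $\ell\ge(\log m)^{1/(2R+2)}/\lambda^{9/2}$. The stated inequality follows from $\lambda<(16R)^2$ and $4c<2^{14}R^2\alpha$.

If $\alpha=(\log m)^{O(1)}$ and $R\le\log\log m$, the inequality gives $(\log m)^{1/(2R+2)}\le(\log\log m)^{O(1)}$. Hence $R=\Omega(\log\log m/\log\log\log m)$.
\end{proofof}

\section{A Well-Behaved Algorithm}\label{sec:alg}

By Lemma~\ref{lem:batch}, Theorem~\ref{th:alg} only needs a suitable batch algorithm. The notation of Section~\ref{sec:hard} is no longer in force.

\subsection{From Balance to Exact Order}

The following lemma sets aside a few jobs and describes the rest by short vectors. Any partial assignment that roughly balances these vectors can be completed to a sorted schedule.

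\begin{lemma}\label{lem:repair}
Let $N,h,d,\gamma$ be positive integers such that $d\ge12$ is even, $2^{d/2}\ge4Nh$ and $6d^6\gamma<h$. For every set $U$ of $Nh$ jobs, there are a subset $U'$ with $|U\setminus U'|\le6d^6\gamma N$ and vectors $v_j\in\{-1,0,1\}^d$ for $j\in U'$ with the following property. If $X_1,\dots,X_N\subseteq U'$ are disjoint and
\begin{equation}\label{eq:bal}
\|v(X_z)-v(X_1)\|_\infty\le\gamma\quad\text{for all }z,
\end{equation}
then $U$ has a sorted schedule on $N$ machines, with exactly $h$ jobs on each, in which machine $z$ holds all of $X_z$.
\end{lemma}
\begin{proof}
\emph{The scale $\delta$.} For a set $D$ of jobs, let $g(D)$ be the minimum of $|p(A)-p(A')|$ over distinct subsets $A,A'\subseteq D$ of equal cardinality. Put $g(D)=\infty$ if $|D|\le1$. Choose disjoint $d$-element sets $G_1,\dots,G_N\subseteq U$ that maximize $\delta=\min_zg(G_z)$. Call $D$ \emph{free} if $g(D)>\delta$. Subsets of free sets are free, and $U$ does not contain $N$ disjoint free $d$-element sets.

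Remove $G_1,\dots,G_N$ from $U$, and then remove free $d$-element sets for as long as possible. At most $2Nd$ jobs are removed. In the remainder $U_0$, every free set has fewer than $d$ elements.

Let $D$ be a maximal free subset of some $V\subseteq U_0$. Then each $j\in V$ has a \emph{representation} over $D$, meaning disjoint sets $A,A'\subseteq D$ with
\[
|A|=|A'|+1,\qquad |p_j-p(A)+p(A')|\le\delta.
\]
For $j\in D$ take $A=\{j\}$ and $A'=\emptyset$. Otherwise $D\cup\{j\}$ has two distinct subsets of equal cardinality whose sums differ by at most $\delta$. Delete their common elements. Since $D$ is free, one of them still contains $j$, and this gives the representation. Its \emph{vector} is the indicator of $A$ minus that of $A'$, padded with zeros to length $d$. The coordinates of this vector sum to $1$.

\emph{The set $U'$.} Let $k=d^2$, $P=2\gamma N$ and $Q=2k^2P$. Remove sets $D_1,\dots,D_{dQ}$ from $U_0$ in turn, each a maximal free subset of what remains. Let $U'$ be the final remainder. Altogether we have removed at most $2Nd+d^2Q\le6d^6\gamma N<Nh$ jobs. Let $\Theta$ be a maximal free subset of $U'$. For $j\in U'$, let $v_j$ be the vector of a representation over $\Theta$. For $j\in U_0$, let $w_j$ be the vector of a representation over $D_1$.

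\emph{Switches.} Allot to each $\theta\in\Theta$ its own $Q$ of the sets $D_i$. The job $\theta$ has a representation $(A_i,A_i')$ over each of them. For a set $F$ of $k$ allotted indices, consider $\sum_{i\in F}w(A_i')$. This vector takes at most $(2d^3+1)^d\le2^k$ values, since $d\ge12$. There are at least $(Q/k)^k=(2kP)^k$ sets $F$. So at least $(kP)^k>k!(P-1)^k$ of them give the same value. Apply the sunflower lemma and delete the core. We get $P$ disjoint nonempty index sets $F$ that all give the same value.

Each of these sets defines a \emph{$\theta$-switch}, which is a set of jobs with two states. Its \emph{off} state is $\bigcup_{i\in F}A_i'$. Its \emph{on} state replaces $A_i'$ by $A_i$ for one fixed $i\in F$. All off states of $\theta$-switches have the same $w$-vector. Hence they have a common cardinality $o_\theta$, and their total sizes are within $o_\theta\delta$ of a common number $\pi_\theta$. Turning a switch on raises its cardinality by one and changes its size by $p_\theta$, up to an error of $\delta$. Different switches use disjoint jobs, all outside $U'$.

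\emph{Equalizing.} Suppose the sets $X_z$ satisfy~\eqref{eq:bal}. Give machine $z$ the set $X_z$ and, for each $\theta$, $2\gamma$ of the $\theta$-switches. Turn on exactly $\gamma+v(X_1)_\theta-v(X_z)_\theta\in[0,2\gamma]$ of them. Since $|X_z|=\sum_\theta v(X_z)_\theta$, every machine now holds the same number
\[
\textstyle h'=\sum_\theta\big(2\gamma o_\theta+\gamma+v(X_1)_\theta\big)
\]
of jobs. Necessarily $h'\le h$. Adding up the errors, every workload is within $h'\delta$ of
\[
\textstyle\sum_\theta\big(2\gamma\pi_\theta+(\gamma+v(X_1)_\theta)\,p_\theta\big).
\]
So any two workloads differ by at most $2h\delta$.

\emph{Ordering.} Choose a subset of $d/2$ jobs from each of $G_1,\dots,G_N$ in turn, so that the chosen sums are pairwise at least $2h\delta$ apart. This is trivial if $\delta=0$. Otherwise each $G_z$ offers $\binom d{d/2}\ge2^{d/2}\ge4Nh$ sums that are pairwise at least $\delta$ apart, and each earlier choice excludes at most $4h$ of them. Give the chosen subsets to machines $1,\dots,N$ in non-increasing order of sum. The schedule is now sorted and all job counts are equal. The number of unused jobs is therefore a multiple of $N$, and we add them as rows of length $N$.
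\end{proof}

\subsection{The Batch Algorithm}

We may assume that $m$ exceeds a large constant, since otherwise all jobs can go to the fastest machine. Let $d\in[8\log m,16\log m)$ be a power of two, and set
\[
q=d^{20},\qquad B=2^{\lceil\sqrt{\log m\log\log m}\,\rceil},\qquad L=\lceil\log m/\log B\rceil,
\]
\[
N_\tau=B^\tau,\qquad h_\tau=B^2q^{2\tau},\qquad H=h_L.
\]
Then $H=2^{O(\sqrt{\log m\log\log m})}$, $L\le d$, $B\ge d^3$ and $m\le N_Lh_L\le m^2$.

A \emph{run} of level $\tau$ handles $N_\tau h_\tau$ consecutive jobs and has a \emph{site}, an interval of $N_\tau$ machines. When the run is complete, its jobs lie on its site, $h_\tau$ per machine, with non-increasing workloads. A run ignores all jobs other than its own. The batch algorithm executes one run of level $L$, with site $\{1,\dots,N_L\}$, until the input ends.

A run of level $0$ puts its jobs on its single machine, which is their \emph{home}. A run of level $\tau\ge1$ divides its site into $B$ consecutive \emph{blocks} of $N_{\tau-1}$ machines. It performs $q$ \emph{rounds}. Each round consists of $qB$ successive \emph{subruns} of level $\tau-1$, numbered from $1$. All random choices are independent.

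\begin{enumerate}
\item \textbf{Placement.} In each round, draw $\xi\in\{B,\dots,2B-1\}$ uniformly. Subruns $\xi+1,\dots,\xi+(q-2)B$ take blocks $1,2,\dots,B,1,2,\dots$ as their sites, cyclically. The other subruns are \emph{parked}: their site is $\{1,\dots,N_{\tau-1}\}$, at the start of the whole line of machines.
\item \textbf{Staircase.} When subrun $B$ of the first round is complete, regroup its jobs into $h_{\tau-1}\ge B^2$ rows of length $N_{\tau-1}$. Put $B-i$ rows on block $i$, for each $i$. Park the other rows on $\{1,\dots,N_{\tau-1}\}$.
\item \textbf{Repair.} Call subruns $2B+1,\dots,(q-1)B$ of each round \emph{inner}. They are never parked. A job has a home in this run if it belongs to an inner subrun and has a home in that subrun, and the two homes are then the same machine. When the last subrun is complete, apply Lemma~\ref{lem:repair} to the jobs of the run, with $N=N_\tau$, $h=h_\tau$ and $\gamma=h_\tau/d^9$. Choose $U'$ and $v$ by a fixed rule that depends only on the input. Let $X_z$ be the set of jobs in $U'$ whose home is the $z$-th machine of the site. If~\eqref{eq:bal} holds, put the schedule given by the lemma on the site. Otherwise put all jobs of the run on the site as $h_\tau$ rows.
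\end{enumerate}
The lemma applies because $\gamma$ is an integer, $6d^6\gamma=6h_\tau/d^3<h_\tau$, and $2^{d/2}\ge m^4\ge4N_\tau h_\tau$.

\begin{lemma}\label{lem:sorted}
For sizes in $[1,1+1/H]$, the schedule is always sorted and has at most $(L+1)BH$ jobs on each machine.
\end{lemma}
\begin{proof}
We divide the jobs of a run into two kinds. In a run of level $0$ or a complete run, all jobs are \emph{local}. In an unfinished run of level $\tau\ge1$, the local jobs are those of the staircase and the local jobs of the subruns that are not parked. All other jobs are \emph{remote}. We prove two claims by induction on the level.
\begin{enumerate}
\item[(a)] The remote jobs form a sorted schedule on the whole line.
\item[(b)] The local jobs lie on the site, at most $h_\tau$ per machine, with workloads non-increasing along the site.
\end{enumerate}
Both are clear for level $0$ and for complete runs, so consider an unfinished run. Its remote jobs consist of parked rows, the local jobs of parked subruns, and the remote jobs of the current subrun. Each of these is a sorted schedule starting at machine $1$, which proves (a).

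For (b), a machine holds at most $B+q(q-2)h_{\tau-1}\le h_\tau$ local jobs. Within a block, the workloads are a sum of non-increasing sequences. It remains to compare consecutive blocks. Before the staircase is built there are no local jobs. Afterwards block $i$ has one more staircase row than block $i+1$. Also, among subruns that are not parked, at least as many have been completed on block $i$ as have been started on block $i+1$. So if a machine of block $i+1$ holds $y\le H$ local jobs, then every machine of block $i$ holds at least $y+1$. Since $y+1\ge y(1+1/H)$, claim (b) follows.

The two claims for the run of level $L$ show that the schedule is sorted. At most one run of each level is unfinished. At level $\tau\ge1$ it has at most $q^2B$ complete subruns. Each of them puts at most $h_{\tau-1}$ jobs on a machine, even after being regrouped into rows. Hence a machine holds at most $h_0+\sum_{\tau=1}^LBh_\tau\le(L+1)BH$ jobs.
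\end{proof}

\subsection{Migration and Competitive Ratio}

\begin{lemma}\label{lem:moves}
The expected number of migrations up to time $t$ is at most $17t/d^2$.
\end{lemma}
\begin{proof}
Consider a run of level $\tau\ge1$ that is complete by time $t$. Its job set, the set $U'$, the vectors $v_j$ and the set of jobs that have a home do not depend on the random choices.

We describe homes by their positions within the site. The block of an inner subrun is uniform, and it is independent of the choices made inside that subrun. By induction, the home of each job that has one is uniform on the site. So $\E\,v(X_z)$ does not depend on $z$. Again by induction, one round gives a machine at most $(q-2)h_{\tau-1}\le h_\tau/q$ homes, and the whole run at most $h_\tau$. Different rounds are independent. Thus each coordinate of $v(X_z)$ is a sum of $q$ independent terms in $[-h_\tau/q,h_\tau/q]$.

By Hoeffding's inequality, such a coordinate deviates from its mean by more than $\gamma/2$ with probability at most $2e^{-q\gamma^2/(8h_\tau^2)}=2e^{-d^2/8}$. Since $N_\tau\le2^{d/2}$ and $d$ is large, \eqref{eq:bal} fails with probability at most $2dN_\tau e^{-d^2/8}\le d^{-3}$.

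Call a job \emph{astray} in a run if, when the run is completed, it has no home or is not at its home. At most a fraction $3\tau/q\le d^{-3}$ of the jobs have no home. At most a fraction $6d^{-3}$ lie outside $U'$. All other jobs are at home if~\eqref{eq:bal} holds. So the expected fraction of jobs astray is at most $8d^{-3}$. At level $0$ it is zero.

A job that is astray neither in the run nor in its subrun is not moved by the repair step. Hence that step moves an expected fraction of at most $16d^{-3}$ of the jobs of the run. In any run, complete or not, the staircase step moves at most a fraction $1/B\le d^{-3}$ of the jobs that the run has received by then. Runs of the same level have disjoint job sets. The expected total is therefore at most $17Lt/d^3\le17t/d^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{th:alg}}
Lemmas~\ref{lem:sorted} and~\ref{lem:moves} give a batch algorithm with parameters $(H,\,(L+1)BH,\,17/d^2)$. By Lemma~\ref{lem:batch}, the competitive ratio is $O(LBH^2\log^3m)=2^{O(\sqrt{\log m\log\log m})}$. The migration factor is at most $34/d^2\le1/\log^2m$.
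\end{proofof}

\section{Truthfulness for Machines}

Suppose that the machines report their speeds before any job arrives. The utility of a machine is its payment minus its true completion time in the final schedule. A mechanism is \emph{truthful for the machines} if, for every job sequence, reporting the true speed is a dominant strategy. By Archer and Tardos~\cite{AT}, such a mechanism is \emph{monotone}: raising one reported speed, with everything else fixed, never lowers the final workload of that machine. The sequence may end at any time, so this holds for every $\sigma_t$. The mechanism is \emph{anonymous} if permuting a profile of distinct speeds permutes every $\sigma_t$ in the same way.

\begin{lemma}\label{lem:ramsey}
Fix a finite job sequence and a deterministic, anonymous, monotone online algorithm. There are distinct speeds in $[1,2]$ for which all its schedules on this sequence are well-behaved.
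\end{lemma}
\begin{proof}
Color each $m$-element set of rationals in $[1,2]$ by the sequence of schedules that it produces, naming the machines by their ranks in speed. This is well defined by anonymity, and there are finitely many colors. By Ramsey's theorem there are speeds $y_1>\dots>y_{m+1}$ all of whose $m$-element subsets have the same color. Let $w_i(t)$ be the workload of rank $i$ at time $t$ in this color.

Fix $i<m$, and let $m-1$ machines report the speeds other than $y_i$ and $y_{i+2}$. The remaining machine has rank $i$ if it reports $y_i$, and rank $i+1$ if it reports $y_{i+2}$. Monotonicity gives $w_i(t)\ge w_{i+1}(t)$. So the speeds $y_1,\dots,y_m$ have the required property.
\end{proof}

\begin{proofof}{Theorem~\ref{th:anon}}
The job sequence of Section~\ref{sec:hard} does not depend on the speeds. The argument there needs well-behavior only on this sequence, for one profile of distinct speeds in $[1,2]$. Lemma~\ref{lem:ramsey} supplies such a profile, which proves the bound with migration.

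Without migration, apply Lemma~\ref{lem:ramsey} to the sequence $p_j=1+2^{j-m}$, $j=1,\dots,m$, and repeat the argument of Li et al.~\cite{LLW}. The excess $p_j-1$ of each job is larger than the total excess of all earlier jobs. So a machine $z>1$ that has just received a job holds strictly fewer jobs than machine $z-1$. The nonzero job counts at the end are therefore strictly decreasing, and machine $1$ holds $\Omega(\sqrt m)$ jobs. Its speed is at most $2$, while $\opt\le2$.
\end{proofof}

\section{Conclusion}

With any positive constant amortized migration factor, the best randomized competitive ratio for well-behaved schedules is $2^{(\log m)^{\Theta(1)}}$. Migration thus removes the polynomial barrier of Li, Li and Wu. However, no constant amount of it brings exact well-behavior down to the logarithmic ratio of their relaxation.

Three gaps remain. For constant migration factors in $(0,\frac12]$, the exponent of $\log m$ lies between $\frac14$ and $\frac12+o(1)$. The migration factor needed for a polylogarithmic ratio lies between $\Omega(\log\log m/\log\log\log m)$ and $O(\log m)$. Finally, we do not know whether a constant migration factor allows a subpolynomial ratio deterministically, or without amortization.

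\begin{thebibliography}{99}
\small
\bibitem{AT} A.~Archer and \'E.~Tardos. Truthful mechanisms for one-parameter agents. FOCS, 2001.
\bibitem{ADL} I.~Ashlagi, S.~Dobzinski and R.~Lavi. Optimal lower bounds for anonymous scheduling mechanisms. \emph{Math. Oper. Res.} 37, 2012.
\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin and O.~Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM} 44, 1997.
\bibitem{BS} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem{BCK} P.~Berman, M.~Charikar and M.~Karpinski. On-line load balancing for related machines. \emph{J. Algorithms} 35, 2000.
\bibitem{ELS} L.~Epstein, A.~Levin and R.~van Stee. A unified approach to truthful scheduling on related machines. \emph{Math. Oper. Res.} 41, 2016.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.
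\bibitem{ES} P.~Erd\H{o}s and A.~S\'ark\"ozy. Arithmetic progressions in subset sums. \emph{Discrete Math.} 102, 1992.
\bibitem{FFR} M.~Feldman, A.~Fiat and A.~Roytman. Makespan minimization via posted prices. EC, 2017.
\bibitem{FW} L.~Fleischer and Z.~Wang. Lower bound for envy-free and truthful makespan approximation on related machines. arXiv:1107.2957.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Jin} C.~Jin. Memory reallocation with polylogarithmic overhead. arXiv:2602.15417.
\bibitem{LLW} B.~Li, M.~Li and X.~Wu. Well-behaved online load balancing against strategic jobs. AAMAS, 2019. arXiv:1909.04481.
\bibitem{Maack} M.~Maack. Online load balancing on uniform machines with limited migration. arXiv:2209.00565.
\bibitem{PD} M.~P\u{a}tra\c{s}cu and E.~D.~Demaine. Logarithmic lower bounds in the cell-probe model. \emph{SIAM J. Comput.} 35, 2006.
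\bibitem{SSS} P.~Sanders, N.~Sivadasan and M.~Skutella. Online scheduling with bounded migration. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{WXZ} W.~Wang, C.~Xu and Y.~Zhang. Online selfish load balancing. arXiv:2412.20711.
\bibitem{Yao} A.~C.~Yao. Should tables be sorted? \emph{J. ACM} 28, 1981.
\end{thebibliography}

\end{document}
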